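\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Exact Truthfulness in Heterogeneous Federated Learning, and Its Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

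\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a client can pull the shared model towards her own data by amplifying her gradients, or distort it by adding noise. Existing budget-balanced payment rules against these manipulations are only approximately incentive compatible. We give a budget-balanced rule for FedSGD under which, for any number $N\ge2$ of clients and any Lipschitz rewards, every amplification strictly loses utility and truthful reporting is the unique subgame-perfect equilibrium. If the server adds Gaussian noise to its steps, the same holds when clients may also inject noise; for unmodified FedSGD this is impossible. We then determine what exactness costs on strongly convex problems with condition number $\kappa$ and $T$ rounds. If $N\ge160\kappa$, total payments are $O(1/N)$ uniformly in $T$, which is optimal, and even without server noise a client gains only $O(1/(NT))$ from injecting noise. If $N$ is below a small constant times $\kappa$, payments of size $T^{\Theta(\kappa/N)}$ are sufficient against amplification and, for any payment rule, necessary.
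\end{abstract}

\section{Introduction}

Federated learning \citep{mcmahan} trains one model from gradients that many clients compute on private data. The server cannot check these gradients. When the data are heterogeneous, the clients prefer different models, so even a client who cares only about her own accuracy has a reason to misreport.

\citet{chakarov} model this as a game in which clients may scale up their gradients and add noise. They charge each client for the squared norm of her message and share the proceeds among the others. Their main result (Theorem~5.1 there) asserts that a deviation gains at most $\sqrt2L\mathcal G\eps/N$. Here $L$ is the Lipschitz constant of the rewards, the payment coefficients sum to $\sqrt2L\mathcal G/(N\eps)$, and under their learning rates $\mathcal G\ge 2^{T/2}/\mathrm{poly}(T)$. More recently, \citet{chenwang} gave a budget-balanced rule for decentralized SGD with a gain that stays finite as $T\to\infty$. To our knowledge, this is the strongest previous guarantee for these manipulations.

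We show that the gain can be made exactly zero, and we find how large the payments must then be. The main difficulty is that a manipulation moves the model, and therefore changes every later payment. Whether this feedback can be controlled cheaply depends on the ratio between the number of clients and the condition number.

\subsection{Main contributions}

\begin{itemize}[noitemsep]
\item We give a budget-balanced rule, computed from the messages alone, under which truthful reporting is the unique best response to truthful clients and the unique subgame-perfect equilibrium (Theorem~\ref{thm:main}). This holds for FedSGD against amplification, and for a Gaussian perturbation of FedSGD against amplification combined with noise. It holds for all $N\ge2$, allows adaptive strategies, and does not need convexity.
\item For unmodified FedSGD, the gain from noise can be made arbitrarily small, but not zero (Corollary~\ref{cor:noise}, Proposition~\ref{prop:lower}). For strongly convex objectives and $N\ge160\kappa$, one choice of coefficients gives gain $0$ from amplification, $O(1/(NT))$ from amplification with noise, and $O(1/N)$ from arbitrary messages, with total payments $O(1/N)$. The last two orders are optimal.
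\item For every $N$, payments of size $T^{O(\kappa/N)}$ suffice for exactness. If $N\le c\kappa$, then every rule for FedSGD that deters amplification needs payments $T^{\Omega(\kappa/N)}$, even without budget balance (Theorems~\ref{thm:pay} and~\ref{thm:lower}).
\end{itemize}
A new rule is needed here, and not just a sharper analysis: Example~\ref{ex:counter} shows that Theorem~5.1 of \citet{chakarov} does not hold as stated. Our proofs do not rely on it.

\subsection{Related work}

\paragraph{Penalties in Collaborative Learning.}
\citet{dorner} use redistributed quadratic penalties against competitors who add noise. We take the game from \citet{chakarov}. From both papers we take the form of the redistribution and the comparison of a truthful with a manipulated trajectory, which is also the method of stability analysis \citep{hardt}. \citet{chenwang} consider the same manipulations, with scaling factors at least one, and penalize squared second differences of local iterates. Their rule works on a network without a server, a setting that we do not treat.

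\paragraph{Mechanism Design for Distributed Optimization.}
Methods based on Vickrey--Clarke--Groves payments \citep{tanaka,zhang,xie} allow more general misreports. They need each client's utility to be the negative of the objective she contributes, and in general they are not budget-balanced. Our rewards are arbitrary Lipschitz functions unknown to the server. Some restriction on misreports, in the spirit of \citet{green}, is then unavoidable (Proposition~\ref{prop:lower}). Noise has been used to obtain approximate truthfulness through differential privacy \citep{mcsherry,hale}, and \citet{nissim} combine it with a punishing mechanism to obtain exact truthfulness in one-shot problems.

\paragraph{Tools.}
That an unsquared norm can enforce a constraint exactly is the idea of exact penalty methods \citep{han}. We also use the function of \citet{huber} and Gaussian smoothing \citep{nesterov}. Our lower bounds add up incentive constraints along chains of instances, as in \citet{rochet}, and one of them builds its instances with the interpolation theorem of \citet{taylor}.

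\section{Preliminaries}

\subsection{FL setup and protocols}

\paragraph{Learning setup.}
There are $N\ge2$ clients. Client $i$ has a data distribution $D_i$ and the objective $F_i(\theta)=\E_{z\sim D_i}f(\theta;z)$ on $\RR^d$. The server wants to minimize $F=\frac1N\sum_iF_i$. In each round client $i$ draws a fresh independent sample $z\sim D_i$ and obtains $g_i(\theta)=\nabla f(\theta;z)$, with $\E g_i(\theta)=\nabla F_i(\theta)$. Norms are Euclidean, and a function is \emph{$H$-smooth} if its gradient is $H$-Lipschitz.

\begin{assumption}[Smooth samples]\label{as:smooth}
Every $f(\cdot;z)$ is $H$-smooth. The server knows a number $G>0$ with $\E\norm{g_i(\theta_1)}\le G$ for all $i$, where $\theta_1$ is the initial model.
\end{assumption}

The proof of \citet{chakarov} also uses $H$-smoothness of each sample loss. The bound $G$ concerns the initial model only, and our guarantee against pure amplification holds even if it is wrong. The function
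\[
r(\theta)=G+H\norm{\theta-\theta_1}
\]
is $H$-Lipschitz and satisfies $\E\norm{g_i(\theta)}\le r(\theta)$ for all $i$ and $\theta$.

\paragraph{FL protocols.}
In round $t=1,\dots,T$ the clients simultaneously send messages $m^i_t$, with average $\bar m_t$. Given learning rates $\gamma_t>0$ and parameters $\beta_t\ge1$, the server uses one of the updates
\begin{align*}
\theta_{t+1}&=\theta_t-\gamma_t\bar m_t &&\text{(FedSGD)},\\
\theta_{t+1}&=\theta_t-\gamma_t\bar m_t+\frac{\gamma_tr(\theta_t)}{N\beta_t}Z_t &&\text{(perturbed FedSGD)}.
\end{align*}
Here $Z_t\sim\mathcal N(0,I_d)$ is drawn independently after the messages arrive. The default is $\beta_t=1$. Larger values reduce the perturbation and raise the payments.

\subsection{Stability assumptions}

Let $S_t(\theta)$ be the model that follows $\theta_t=\theta$ when every client sends $g_i(\theta)$.

\begin{assumption}[Stability factors]\label{as:stable}
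The server knows numbers $q_t\ge0$ with $\E\norm{S_t(\theta)-S_t(\theta')}^2\le q_t^2\norm{\theta-\theta'}^2$ for all $\theta,\theta'$, where both steps use the same randomness.
\end{assumption}

This only fixes notation. For FedSGD, $q_t=1+\gamma_tH$ is always valid. For perturbed FedSGD it suffices to add $d\gamma_t^2H^2/N^2$ to any $q_t^2$ valid for FedSGD, because $Z_t$ is centered and independent and $r$ is $H$-Lipschitz. We state rates in the following regime, which includes the learning rates in the convergence theorem of \citet{chakarov}.

\begin{definition}[Standard regime]\label{def:standard}
Every $f(\cdot;z)$ is convex, every $F_i$ is $m$-strongly convex, and $\E\norm{g_i(\theta)-\nabla F_i(\theta)}^2\le\sigma^2$. With $\kappa=H/m$, the server uses
\[
\beta_t=1,\qquad \gamma_t=\frac4{m(\eta+t)},\qquad \eta\ge4\kappa .
\]
For FedSGD it takes $q_t=1-\gamma_tm/2$. For perturbed FedSGD it also takes $\eta\ge16d\kappa^2/N^2$, and $q_t=1-3\gamma_tm/8$.
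\end{definition}

Claim~\ref{cl:contract} verifies these values of $q_t$. Along the run in which everyone is truthful, we write
\[
\Gamma=\max_{i,\;t\le T}\E\norm{g_i(\theta_t)},\qquad \bar r=\max_{t\le T}\E\,r(\theta_t).
\]
Then $\Gamma\le\bar r$. In the standard regime $\bar r$ is bounded independently of $N$ and $T$ (Theorem~\ref{thm:conv}).

\section{Motivating examples}\label{sec:examples}

The first example shows how later payments can reward a manipulation. The rule of \citet{chakarov} charges
\[
K_t\Big[\norm{m_t^i}^2-\frac1{N-1}\sum_{j\ne i}\norm{m^j_t}^2\Big],\qquad
K_t=\frac{\sqrt{2\mathcal C_t}\,\gamma_tL}{N\eps},\qquad
\mathcal C_t=\prod_{l=t+1}^T2(1-2\gamma_lm+\gamma_l^2H^2).
\]
The asserted bound on the gain is $\sqrt2L\mathcal G\eps/N$, with $\mathcal G=\sum_t\gamma_t\sqrt{\mathcal C_t}$.

\begin{example}[Squared norms]\label{ex:counter}
Let $d=1$, $N=T=2$, $\theta_1=0$ and $\gamma_1=\gamma_2=1/2$. Take the deterministic gradients
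\[
F_1'(\theta)=\theta-1,\qquad F_2'(\theta)=\theta-1+\min\{12,\tfrac12(29-|\theta|)_+\}.
\]
Thus $m=1/2$ and $H=3/2$. The gradients agree outside a compact set, so the heterogeneity assumptions of that paper hold. We have $K_2=\sqrt2L/(4\eps)$ and $K_1=\sqrt{17/8}\,K_2$, and the asserted bound is below $L\eps$.

Suppose client 1 multiplies her first gradient by $a\in[1,2]$. Then $\theta_2=(a-11)/4$ and $\theta_3=(\theta_2-5)/2$, and she pays $K_1(a^2-121)-K_2(6a+54)$. Passing from $a=1$ to $a=2$ raises the reward $-L|\theta_3-1|$ and lowers her payment by $6K_2-3K_1>L/(2\eps)$. This exceeds the asserted bound for every $\eps\le1/2$.
\end{example}

A squared norm makes amplification nearly free for a client with a small gradient, while her influence on later payments grows with the gradients of the others. A Lipschitz penalty with a kink at zero removes this imbalance. The second example shows that some feedback remains when $N$ is small.

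\begin{example}[Two clients at rest]
Let $N=2$ with deterministic gradients, and let client 1 always amplify by a factor $a$. At a fixed point of FedSGD we have $m^1_t=-m^2_t$. Any rule that charges for a difference in message length charges nothing there, however large $a$ is.
\end{example}

\section{Game-theoretic framework}

\paragraph{Action Space.}
The \emph{history} at round $t$ consists of everything drawn or sent in earlier rounds. Clients may know the history and all distributions, and may use fresh private coins. All messages are assumed integrable, both overall and from any history onwards. A client is \emph{truthful} if she sends $m^i_t=g_i(\theta_t)$. We consider two classes of strategies.
\begin{itemize}[noitemsep]
\item \emph{Amplification:} $m^i_t=a^i_t\,g_i(\theta_t)$ with $a^i_t\ge1$.
\item \emph{Noisy amplification:} $m^i_t=a^i_t\,(g_i(\theta_t)+n^i_t)$ with $a^i_t\ge1$. The noise $n^i_t$ is generated from the history and the coins, and has mean zero given the history.
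\end{itemize}
The factor $a^i_t$ may depend on the history, the coins and the client's current sample. Taking $n=b\xi/a$ gives the messages $ag+b\xi$ of \citet{chakarov} and \citet{chenwang}, including mixed and history-dependent choices of $(a,b)$. The former paper states the constraint as $|a|\ge1$, but its proofs use $a\ge1$. Proposition~\ref{prop:lower} shows that no rule can handle negative factors in general. Section~\ref{sec:ext} covers larger classes.

\paragraph{Utility and Reward Functions.}
Client $i$ has utility $R_i(\theta_{T+1})-p_i$, where $p_i$ is her total payment. The reward $R_i$ is any $L$-Lipschitz function, and the server knows only $L>0$. The \emph{gain} of a strategy is its expected utility minus that of truthful reporting, when all other clients are truthful.

\paragraph{Desiderata.}
The first definition is that of \citet{chakarov}. The second is the stronger property that we aim for.

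\begin{definition}[Bayesian incentive compatibility]
A protocol with payments is \emph{$\eps$-BIC} against a class of strategies if no strategy in the class has gain above $\eps$.
\end{definition}

\begin{definition}[Strict truthfulness]\label{def:strict}
A protocol with payments is \emph{strictly truthful} against a class if
\begin{enumerate}[label=(\roman*),noitemsep]
\item every strategy in the class that misreports with positive probability has negative gain, and
\item when all clients choose from the class, truthful reporting is a subgame-perfect equilibrium, and in every such equilibrium all clients are almost surely truthful after every history.
\end{enumerate}
\end{definition}

Property (i) implies $0$-BIC. Property (ii) removes the need to assume that the other clients are truthful.

\section{Theoretical results}

For $r>0$ define the Huber function and the penalty
\begin{equation}\label{eq:huber}
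h_r(x)=\max_{\norm v\le1}\big\{\inner vx-r\norm v^2\big\}
=\begin{cases}\norm x^2/(4r),&\norm x\le2r,\\ \norm x-r,&\norm x>2r,\end{cases}
\qquad \phi_r(x)=2\norm x+5h_r(x).
\end{equation}
In round $t$ client $i$ pays
\begin{equation}\label{eq:rule}
p^i_t=C_t\Big[\phi_{r(\theta_t)}(m^i_t)-\frac1{N-1}\sum_{j\ne i}\phi_{r(\theta_t)}(m^j_t)\Big],
\end{equation}
and $p_i=\sum_tp^i_t$. The coefficients are computed before training by the backward recursion
\begin{equation}\label{eq:coef}
\Lambda_{T+1}=L,\qquad C_t=\frac{\beta_t\gamma_t\Lambda_{t+1}}N,\qquad \Lambda_t=q_t\Lambda_{t+1}+20HC_t .
\end{equation}
The payments sum to zero in every round. The norm deters amplification and the Huber term deters noise. The number $\Lambda_t$ bounds what a unit displacement of $\theta_t$ is worth to a client, counting her reward and all remaining payments.

\subsection{Incentive compatibility and truthful reporting}

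\begin{theorem}[Properties of the payment rule]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:stable} hold. For all $N\ge2$, $T\ge1$, $\gamma_t>0$ and $\beta_t\ge1$, rule~\eqref{eq:rule} has the following properties.
\begin{enumerate}[noitemsep]
\item FedSGD is strictly truthful against amplification.
\item Perturbed FedSGD is strictly truthful against noisy amplification.
\item In FedSGD, a noisy amplification strategy of client $i$ with trajectory $(\theta'_t)$ has gain at most
\[
\eps_T-\frac12\sum_{t=1}^TC_t\,\E\,h_{r(\theta'_t)}\big(m^i_t-g_i(\theta'_t)\big),
\qquad \eps_T=\sum_{t=1}^T\Lambda_{t+1}\,\E(\tau_t-q_t\tau_{t-1})_+ .
\]
Here $\tau_0=0$ and $\tau_t=\gamma_tr(\theta_t)/(N\beta_t)$ along the truthful trajectory $(\theta_t)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Noise in unmodified FedSGD]\label{cor:noise}
Consider FedSGD with rule~\eqref{eq:rule} and noisy amplification.
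\begin{enumerate}[noitemsep]
\item For every $N\ge2$ and $\eps>0$, the server can choose $(\beta_t)$ so that the protocol is $\eps$-BIC and every strategy with nonnegative gain has $\E\norm{m^i_t-g_i(\theta'_t)}\le\eps$ for all $t$.
\item In the standard regime with $N\ge160\kappa$, the protocol is $\eps_T$-BIC with
$\displaystyle \eps_T\le\frac{68\,\kappa L\bar r}{mN(\eta+T)}$.
\end{enumerate}
\end{corollary}

The first part measures misreports in mean, as \citet{chenwang} do, and not in mean square. Its coefficients can be doubly exponential in $T$. The second part uses $\beta_t=1$, for which the payments are small, as we show next.

\subsection{Payments and convergence}

The next two results describe truthful play, which in parts 1 and 2 of Theorem~\ref{thm:main} is the only subgame-perfect play.

\begin{theorem}[Bound on individual payments]\label{thm:pay}
In the standard regime, for either protocol, truthful clients satisfy $\sum_t\E|p^i_t|\le14\Gamma\sum_tC_t$, and
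\[
\sum_{t=1}^TC_t\le\frac{4L}{mN}\quad\text{if }N\ge160\kappa,\qquad
\sum_{t=1}^TC_t\le\frac L{20H}\Big[\Big(1+\frac T\eta\Big)^{80\kappa/N}-1\Big]\quad\text{for all }N\ge2 .
\]
If $\big|\norm{\nabla F_i(\theta)}^2-\norm{\nabla F(\theta)}^2\big|\le\zeta^2$ for all $i$ and $\theta$, then $14\Gamma$ can be replaced by $7(2\sigma+\sqrt2\zeta)$.
\end{theorem}

\begin{theorem}[Convergence rate]\label{thm:conv}
In the standard regime, let $\theta^*$ minimize $F$. Put $\Sigma=\sigma^2/N$ for FedSGD and $\Sigma=\sigma^2/N+2d\,r(\theta^*)^2/N^2$ for perturbed FedSGD. Under truthful play,
\[
\E[F(\theta_t)-F(\theta^*)]\le\frac H{2(\eta+t)}\max\Big\{\frac{16\Sigma}{m^2},\,(\eta+1)\norm{\theta_1-\theta^*}^2\Big\}.
\]
Moreover, $\bar r$ is bounded independently of $N$ and $T$.
\end{theorem}

This is the usual SGD bound, and we include it to quantify the cost of the perturbation. The rate in $T$ is unchanged, and the additional variance is of order $d/N^2$.

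\subsection{Lower bounds}

Here the protocol is unmodified FedSGD. A \emph{payment rule} is now any function from the full sequence of messages to $\RR^N$, with no requirement of budget balance. A randomized rule may be replaced by its mean. Let $\mathcal I$ be the class of instances with deterministic gradients, $m$-strongly convex and $H$-smooth objectives, $L$-Lipschitz rewards, and truthful messages of norm at most $G$. These instances share one loss if we let $z$ range over functions and put $f(\theta;z)=z(\theta)$.

The rule may depend on $N,T,m,H,L,G,\theta_1$ and the learning rates, and its incentive guarantee must hold throughout $\mathcal I$. Its \emph{size} is the supremum of $\max_i|p_i|$ over the truthful runs of instances in $\mathcal I$.

\begin{proposition}[Limits for every $N$]\label{prop:lower}
Let $\gamma_tm<1$ for all $t$, and put $W=1-\prod_{t=1}^T(1-\gamma_tm)$.
\begin{enumerate}[noitemsep]
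\item A rule that is $0$-BIC against amplification has size at least $LGW/(6mN)$.
\item A rule that is $\eps$-BIC against arbitrary messages has $\eps\ge2LGW/(mN)$. For $T=1$ this holds even if the only misreport allowed is a change of sign.
\item If $H>m$, no rule is $0$-BIC against noisy amplification.
\end{enumerate}
\end{proposition}

\begin{theorem}[Payments must grow when clients are few]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix $d\ge2$, $m,H,L,G>0$, $\eta\ge4\kappa$ and $2\le N\le c\kappa$, and let $\gamma_t=4/(m(\eta+t))$. For all sufficiently large $T$, every rule that is $T^{-17}$-BIC against amplification has size at least $T^{c\kappa/N}$.
\end{theorem}

\paragraph{Discussion.}
Under the standard learning rates $W\to1$. Hence, for $d\ge2$ and large $T$, the least size of a rule that is $0$-BIC against amplification is
\[
\Theta\Big(\frac{LG}{mN}\Big)\quad\text{if }N\ge160\kappa,\qquad\qquad T^{\Theta(\kappa/N)}\quad\text{if }N\le c\kappa,
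\]
with universal implied constants. Rule~\eqref{eq:rule} attains both orders. In particular, the hypothesis $N\ge160\kappa$ in Theorem~\ref{thm:pay} is necessary up to its constant, which we have not optimized.

\subsection{Extensions of the action space}\label{sec:ext}

Both claims concern rule~\eqref{eq:rule} under the hypotheses of Theorem~\ref{thm:main}.

\begin{claim}[Arbitrary strategies]\label{cl:arbitrary}
In either protocol, every strategy, with no restriction on the form of its messages, has gain at most $8\Gamma\sum_tC_t$.
\end{claim}

In the standard regime with $N\ge160\kappa$, this is at most $32L\Gamma/(mN)$. It matches part 2 of Proposition~\ref{prop:lower} up to a constant factor for large $T$. The next class contains the directional strategies of \citet{chakarov}.

\begin{claim}[Directional strategies]\label{cl:directional}
Suppose a client with gradient $g$ sends $g+w+n$, where $\inner wg\ge0$ and, given the history, $n$ is centered and independent of $(g,w)$. In FedSGD with all $\beta_t\ge3$, her gain is at most $7\bar r\sum_tC_t/\beta_t^2$. The server can make this bound arbitrarily small.
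\end{claim}

\section{Conclusion}

A Lipschitz penalty, with coefficients that account for later payments, makes truthful reporting the unique subgame-perfect equilibrium against amplification. A Gaussian perturbation extends this to noise. Payments can stay bounded over time when $N$ is large compared with $\kappa$, and must grow polynomially when it is small. We leave open the exact threshold, the optimality of the $1/T$ rate in Corollary~\ref{cor:noise}, and the extension to networks without a server.

\appendix

\section*{Summary of supplementary materials}
\begin{itemize}[noitemsep]
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main}.
\item Appendix~\ref{app:rates} proves Corollary~\ref{cor:noise} and Theorems~\ref{thm:pay} and~\ref{thm:conv}.
\item Appendices~\ref{app:simple} and~\ref{app:lower} prove the lower bounds.
\item Appendix~\ref{app:ext} proves the claims of Section~\ref{sec:ext}.
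\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Claim~\ref{cl:one} shows that the penalty outweighs any sufficiently regular benefit of a misreport in one round. Claims~\ref{cl:paylip} and~\ref{cl:value} show that the benefit is Lipschitz, even with later payments included. Throughout, fix a client $i$ and write $\E_t$ for expectation given the history at round $t$.

By~\eqref{eq:huber}, $h_r(x)$ is convex, differentiable and $1$-Lipschitz in $x$. It increases with $\norm x$ and satisfies $0<h_r(x)\le\norm x$ for $x\ne0$. As a function of $r$ it is nonincreasing and $1$-Lipschitz.

\begin{claim}[Curvature of the Huber function]\label{cl:huber}
For all $g,n\in\RR^d$,
\[
h_r(g+n)\ge h_r(g)+\inner{\nabla h_r(g)}n+\Big(1-\frac{\norm g}{2r}\Big)_+h_r(n).
\]
\end{claim}
\begin{proof}
For $\norm g\ge2r$ this is convexity. Otherwise put $v_0=g/(2r)=\nabla h_r(g)$ and $\lambda=1-\norm{v_0}$. For $\norm w\le1$, the vector $v=v_0+\lambda w$ is feasible in~\eqref{eq:huber}. Expanding and using $g=2rv_0$ gives
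\[
h_r(g+n)\ge h_r(g)+\inner{v_0}n+\lambda\inner wn-r\lambda^2\norm w^2 .
\]
Use $\lambda^2\le\lambda$ and maximize over $w$.
\end{proof}

\begin{claim}[One round]\label{cl:one}
Let $g$ be a random vector with $\E\norm g\le r$, and let $Q$ be a random $C$-Lipschitz function with $Q(g)$ integrable. Let $n$ be centered and independent of $(g,Q)$. Let $x=a(g+n)$ be integrable, where $a\ge1$ is any random variable. If $n=0$, or if $Q$ is $(C/r)$-smooth, then
\[
\E[Q(x)-C\phi_r(x)]\le\E[Q(g)-C\phi_r(g)]-\frac C2\,\E\,h_r(x-g).
\]
When $n=0$, the bound $\E\norm g\le r$ is not needed.
\end{claim}
\begin{proof}
Put $y=g+n$. Since $\norm x-\norm y=\norm{x-y}$, we have $\phi_r(x)-\phi_r(y)\ge2\norm{x-y}$. Therefore
\begin{equation}\label{eq:scale}
Q(x)-C\phi_r(x)\le Q(y)-C\phi_r(y)-C\norm{x-y}.
\end{equation}
If $n=0$ this proves the claim. Otherwise the Lipschitz and smoothness bounds give
\[
Q(g+n)-Q(g)-\inner{\nabla Q(g)}n\le\int_0^{\norm n}\min\{2C,\,Cs/r\}\,ds=2Ch_r(n).
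\]
The linear term has mean zero, so $\E[Q(y)-Q(g)]\le2C\,\E h_r(n)$. Jensen's inequality gives $\E\norm y\ge\E\norm g$. By Claim~\ref{cl:huber}, independence and $\E\norm g\le r$, we have $\E[h_r(y)-h_r(g)]\ge\frac12\E h_r(n)$. Hence
\[
\E[Q(y)-C\phi_r(y)]\le\E[Q(g)-C\phi_r(g)]+\big(2-\tfrac52\big)C\,\E h_r(n).
\]
Combine this with~\eqref{eq:scale} and $h_r(x-g)\le\norm{x-y}+h_r(n)$.
\end{proof}

Let $\hat p_t(\theta)$ be the payment of client $i$ in round $t$ when the model is $\theta$ and everyone is truthful.

\begin{claim}[Effect of the model on payments]\label{cl:paylip}
With the same samples at both models, $|\hat p_t(\theta)-\hat p_t(\theta')|\le19HC_t\norm{\theta-\theta'}$.
\end{claim}
\begin{proof}
The function $\phi_r$ is $7$-Lipschitz. Replacing every $g_j(\theta)$ by $g_j(\theta')$ thus changes the bracket in~\eqref{eq:rule} by at most $14H\norm{\theta-\theta'}$. Replacing $r(\theta)$ by $r(\theta')$ then moves all penalties in the same direction, each by at most $5H\norm{\theta-\theta'}$. This changes the bracket by at most that amount.
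\end{proof}

Define the truthful continuation values by $V_{T+1}=R_i$ and $V_t(\theta)=\E[V_{t+1}(S_t(\theta))-\hat p_t(\theta)]$.

\begin{claim}[Continuation values]\label{cl:value}
In either protocol, $V_t$ is $\Lambda_t$-Lipschitz.
\end{claim}
\begin{proof}
This holds for $t=T+1$. If it holds for $t+1$, then Assumption~\ref{as:stable}, Jensen's inequality and Claim~\ref{cl:paylip} show that $V_t$ has Lipschitz constant at most $q_t\Lambda_{t+1}+19HC_t\le\Lambda_t$.
\end{proof}

\begin{proof}[Proof of parts 1 and 2]
Fix a history at round $t$, and let the other clients use any strategies in this round. Put $r=r(\theta_t)$ and $g=g_i(\theta_t)$. Let $\tau=0$ in part 1 and $\tau=\gamma_tr/(N\beta_t)$ in part 2. Define
\[
\widetilde V(y)=\E_Z V_{t+1}(y+\tau Z),\qquad
Q(x)=\widetilde V\Big(\theta_t-\frac{\gamma_t}N\Big(x+\sum_{j\ne i}m^j_t\Big)\Big).
\]
By Claim~\ref{cl:value}, $Q$ has Lipschitz constant at most $\gamma_t\Lambda_{t+1}/N\le C_t$. If $\tau>0$, differentiating the Gaussian density gives $\nabla\widetilde V(y)=\tau^{-1}\E[V_{t+1}(y+\tau Z)Z]$. So for every unit vector $v$,
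\[
\inner{\nabla\widetilde V(y)-\nabla\widetilde V(y')}v\le\frac{\Lambda_{t+1}}\tau\norm{y-y'}\;\E|\inner Zv|\le\frac{\Lambda_{t+1}}\tau\norm{y-y'}.
\]
In part 2, $Q$ is therefore smooth with constant $(\gamma_t/N)^2\Lambda_{t+1}/\tau=C_t/r$.

Given the history, the noise of client $i$ is independent of $(g,Q)$. What she receives from the others in round $t$ does not depend on her message. In both parts, Claim~\ref{cl:one} thus gives the following statement.
\begin{quote}
$(*)$ Replacing $m^i_t$ by $g$ increases $\E_t[V_{t+1}(\theta_{t+1})-p^i_t]$ by at least $\frac12C_t\,\E_th_r(m^i_t-g)$.
\end{quote}
If the others are truthful, the value after the replacement is $V_t(\theta_t)$. Taking expectations and summing over $t$ shows that the gain is at most
\[
-\frac12\sum_tC_t\,\E\,h_{r(\theta_t)}\big(m^i_t-g_i(\theta_t)\big),
\]
where $(\theta_t)$ is the trajectory that the strategy produces. This proves property (i) of Definition~\ref{def:strict}. The same sum, started from any history, shows that truthful play is subgame perfect.

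For uniqueness, take a subgame-perfect equilibrium and argue backwards in $t$. Suppose everyone is truthful after every history in rounds $t+1,\dots,T$, which is vacuous for $t=T$. Then the continuation value of client $i$ is $V_{t+1}(\theta_{t+1})$, whatever happens in round $t$. If she misreported with positive probability at some history in round $t$, then $(*)$ would give her a strictly profitable deviation. So every client is truthful in round $t$ as well.
\end{proof}

\begin{proof}[Proof of part 3]
Without the perturbation, $V_{t+1}$ need not be smooth. We smooth the distance between two trajectories instead. Run the truthful trajectory $(\theta_t)$ and the manipulated trajectory $(\theta'_t)$ on the same samples. Let $p_t$ and $p'_t$ be the payments of client $i$ in these runs. Put $u_t=\theta'_t-\theta_t$, $g'_t=g_i(\theta'_t)$ and $r'_t=r(\theta'_t)$. Then
\begin{align}
u_{t+1}&=S_t(\theta'_t)-S_t(\theta_t)-\frac{\gamma_t}N(m^i_t-g'_t),\label{eq:u}\\
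p_t-p'_t&\le19HC_t\norm{u_t}-C_t\big[\phi_{r'_t}(m^i_t)-\phi_{r'_t}(g'_t)\big],\label{eq:p}
\end{align}
where the second line uses Claim~\ref{cl:paylip}. Let $y_t=(\tau_t-q_t\tau_{t-1})_+$ and define
\[
\rho_1=0,\qquad \rho_{t+1}=q_t\rho_t+y_t+\frac{\gamma_tH}{N\beta_t}\norm{u_t},\qquad \psi_t=\sqrt{\norm{u_t}^2+\rho_t^2}.
\]
The number $\rho_{t+1}$ is determined by the history at round $t$. By induction $\rho_t\ge\tau_{t-1}$, and hence
\[
\rho_{t+1}\ge\tau_t+\frac{\gamma_tH}{N\beta_t}\norm{u_t}\ge\frac{\gamma_tr'_t}{N\beta_t}.
\]
The map $u\mapsto\sqrt{\norm u^2+\rho^2}$ is $1$-Lipschitz and $(1/\rho)$-smooth. It follows that
\[
Q(x)=\Lambda_{t+1}\sqrt{\big\lVert S_t(\theta'_t)-S_t(\theta_t)-\tfrac{\gamma_t}N(x-g'_t)\big\rVert^2+\rho_{t+1}^2}
\]
is $C_t$-Lipschitz and $(C_t/r'_t)$-smooth. Given the history, it depends only on the current samples. By~\eqref{eq:u}, $Q(m^i_t)=\Lambda_{t+1}\psi_{t+1}$. Jensen's inequality and the triangle inequality in $\RR^2$ give
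\[
\E_tQ(g'_t)\le\Lambda_{t+1}\sqrt{q_t^2\norm{u_t}^2+\rho_{t+1}^2}
\le\Lambda_{t+1}(q_t\psi_t+\rho_{t+1}-q_t\rho_t)
\le(q_t\Lambda_{t+1}+HC_t)\psi_t+\Lambda_{t+1}y_t .
\]
Now Claim~\ref{cl:one}, \eqref{eq:p} and~\eqref{eq:coef} yield
\[
\E_t[\Lambda_{t+1}\psi_{t+1}+p_t-p'_t]\le\Lambda_t\psi_t+\Lambda_{t+1}y_t-\frac{C_t}2\,\E_th_{r'_t}(m^i_t-g'_t).
\]
Take expectations and sum over $t$. The result follows from $\psi_1=0$ and $R_i(\theta'_{T+1})-R_i(\theta_{T+1})\le\Lambda_{T+1}\psi_{T+1}$.
\end{proof}

\section{Proofs of the rates}\label{app:rates}

\begin{claim}[Contraction]\label{cl:contract}
The factors $q_t$ in Definition~\ref{def:standard} satisfy Assumption~\ref{as:stable}.
\end{claim}
\begin{proof}
Put $u=\theta-\theta'$ and $D=\frac1N\sum_j(g_j(\theta)-g_j(\theta'))$. The average sample loss is convex and $H$-smooth, so $\norm D^2\le H\inner Du$. Also $\E\inner Du\ge m\norm u^2$ and $\gamma_tH\le1$. Thus
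\begin{equation}\label{eq:contract}
\E\norm{u-\gamma_tD}^2\le\norm u^2-\gamma_t\E\inner Du\le(1-\gamma_tm)\norm u^2 .
\end{equation}
The perturbation adds at most $d\gamma_t^2H^2/N^2\le\gamma_tm/4$ to this factor, by the choice of $\eta$. Finally use $\sqrt{1-s}\le1-s/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
\emph{Part 1.} For $\delta>0$, choose backwards in $t$
\begin{equation}\label{eq:beta}
\beta_t=\max\Big\{3,\ \frac{T\gamma_t\Lambda_{t+1}}{N\delta}\Big\},\qquad\text{so that}\qquad
\sum_t\frac{C_t}{\beta_t^2}=\sum_t\frac{\gamma_t\Lambda_{t+1}}{N\beta_t}\le\delta .
\end{equation}
Then $\eps_T\le\sum_t\Lambda_{t+1}\E\tau_t\le\delta\bar r$. Since $\E r(\theta_{t+1})\le(1+\gamma_tH)\E r(\theta_t)$, the server knows the bound $\bar r\le G\prod_t(1+\gamma_tH)$.

Take a strategy with nonnegative gain and put $D_t=m^i_t-g'_t$. Theorem~\ref{thm:main} gives $\E h_{r'_t}(D_t)\le2\delta\bar r/C_t$, and $C_t$ is at least its positive value for $\beta\equiv1$. By~\eqref{eq:huber}, $\norm x\le h_r(x)+2\sqrt{rh_r(x)}$. The Cauchy--Schwarz inequality and~\eqref{eq:u} then give
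\[
\E\norm{D_t}\le\frac{2\delta\bar r}{C_t}+2\sqrt{(\bar r+H\E\norm{u_t})\frac{2\delta\bar r}{C_t}},\qquad
\E\norm{u_{t+1}}\le q_t\E\norm{u_t}+\frac{\gamma_t}N\E\norm{D_t}.
\]
By induction on $t$, both bounds tend to zero with $\delta$, uniformly over instances and such strategies.

\emph{Part 2.} Since $20\gamma_tH/N\le\gamma_tm/8$, Bernoulli's inequality gives
\[
\frac{\Lambda_t}{\Lambda_{t+1}}\le1-\frac3{2(\eta+t)}\le\Big(1-\frac1{\eta+t}\Big)^{3/2},
\qquad\text{so}\qquad C_t\le\frac{4L}{mN}\cdot\frac{(\eta+t)^{1/2}}{(\eta+T)^{3/2}} .
\]
The first term of $\eps_T$ is $C_1G\le C_1\bar r$. For $t\ge2$ we have $\gamma_t\le\gamma_{t-1}\le\frac65\gamma_t$ and $\E\norm{\theta_t-\theta_{t-1}}\le\gamma_{t-1}\bar r$. So the $t$-th term is at most
\[
C_t\,\E\big(r(\theta_t)-q_tr(\theta_{t-1})\big)_+\le C_t\Big(H\gamma_{t-1}+\frac{m\gamma_t}2\Big)\bar r\le C_t\,\frac{8\kappa\bar r}{\eta+t}.
\]
Using $\sum_{t\le T}(\eta+t)^{-1/2}\le2(\eta+T)^{1/2}$, we obtain $\eps_T\le4(1+16\kappa)L\bar r/(mN(\eta+T))$, and $\kappa\ge1$ finishes the proof.
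\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pay}]
Since $0\le\phi_r(x)\le7\norm x$, we have $\E|p^i_t|\le14\Gamma C_t$. Also $|\phi_r(x)-\phi_r(y)|\le7\,\big|\norm x-\norm y\big|$. Under the assumption involving $\zeta$, we have $\big|\norm{\nabla F_i}-\norm{\nabla F_j}\big|\le\sqrt2\zeta$ everywhere. Hence $\E\big|\norm{g_i}-\norm{g_j}\big|\le2\sigma+\sqrt2\zeta$, which gives the alternative factor.

If $N\ge160\kappa$, then $\Lambda_t\le(1-\gamma_tm/4)\Lambda_{t+1}$ in both protocols. So $C_t\le4(\Lambda_{t+1}-\Lambda_t)/(mN)$, and the sum telescopes.

For general $N$, since $q_t\le1$, we have $\Lambda_t\le\bar\Lambda_t:=L\prod_{l=t}^T(1+20\gamma_lH/N)$. So $C_t\le(\bar\Lambda_t-\bar\Lambda_{t+1})/(20H)$, and $\sum_tC_t\le(\bar\Lambda_1-L)/(20H)$. Finally, $\sum_t\gamma_t\le\frac4m\log(1+T/\eta)$ gives $\bar\Lambda_1\le L(1+T/\eta)^{80\kappa/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
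Let $E_t=\E\norm{\theta_t-\theta^*}^2$. As in~\eqref{eq:contract}, an exact gradient step multiplies the squared distance to $\theta^*$ by at most $1-\gamma_tm$. Sampling adds at most $\gamma_t^2\sigma^2/N$. The perturbation, if present, adds at most $2d\gamma_t^2(r(\theta^*)^2+H^2E_t)/N^2$, and $2d\gamma_t^2H^2/N^2\le\gamma_tm/2$. With $k=\eta+t$, we get
\[
E_{t+1}\le\Big(1-\frac2k\Big)E_t+\frac{16\Sigma}{m^2k^2}.
\]
Let $M$ be the maximum in the statement. Then $E_1\le M/(\eta+1)$, and $E_t\le M/k$ implies $E_{t+1}\le M(k-1)/k^2\le M/(k+1)$. Smoothness gives the bound on $F$. Lastly, $\bar r\le r(\theta^*)+H\sqrt{M/(\eta+1)}$, where $\norm{\theta_1-\theta^*}\le G/m$ and $r(\theta^*)\le(1+\kappa)G$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:simple}

We work in dimension one here and in dimension two in Appendix~\ref{app:lower}. Further coordinates can be given a quadratic of curvature $m$ centered at their initial value, so that they never move.

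Translate so that $\theta_1=0$. Let $F_j(\theta)=\frac m2\theta^2$ for $j\ge2$. For $|\mu|\le G$, client 1 has \emph{type} $\mu$ if $F_1(\theta)=\frac m2\theta^2-\mu\theta$. Put $W_t=1-\prod_{l<t}(1-\gamma_lm)\in[0,1)$. The truthful run of type $\mu$ has
\[
\theta_t=\frac{\mu W_t}{mN},\qquad m^1_t=-\mu\Big(1-\frac{W_t}N\Big),
\]
and all messages have norm at most $G$. Let $P(\mu)$ be the payment of client 1 in this run.

\emph{Part 1.} On the trajectory of type $G$, type $2G/3$ has gradient $-G(2/3-W_t/N)<0$. She can amplify it to $-G(1-W_t/N)$ and so reproduce the run of type $G$. With the reward $L\theta$, exact incentive compatibility requires $P(G)-P(2G/3)\ge LGW/(3mN)$. One of the two payments has at least half this absolute value.

\emph{Part 2.} Give type $G$ the reward $-L\theta$ and type $-G$ the reward $L\theta$, and let each reproduce the run of the other. The payments cancel in the sum of the two gains, which equals $4LGW/(mN)$. For $T=1$ each deviation is a change of sign.

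\emph{Part 3.} There are instances in $\mathcal I$ whose truthful messages coincide, except that the last message $y$ of client 1 ranges over an interval $[y_0-D,y_0+D]$ with $D>0$. For $T=1$, vary $\mu$. For $T\ge2$, the trajectory of type $G$ is strictly increasing, so we can add $\lambda(\theta-\theta_{T-1})_+$ to $F_1'$ for all small $\lambda\in[0,H-m]$.

Let $\widetilde P(y)$ be her payment as a function of her last message. In each instance take the reward $L|\theta-\theta_{T+1}|$, where $\theta_{T+1}$ is its truthful outcome. Adding noise $\pm b$ with equal probabilities in the last round raises the reward by $L\gamma_Tb/N$. A $0$-BIC rule must therefore satisfy
\[
\widetilde P(y+b)+\widetilde P(y-b)-2\widetilde P(y)\ge2L\gamma_Tb/N .
\]
For a positive integer $n$, take $b=D/n$ and sum over $y=y_0+kb$, $|k|<n$, with weights $n-|k|$. This gives
\[
\widetilde P(y_0+D)+\widetilde P(y_0-D)-2\widetilde P(y_0)\ge2nL\gamma_TD/N
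\]
for every $n$, which is impossible. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a long chain of trajectories. Each is truthful for some objective of client 1, and with that objective she can produce the next one by amplification. Her payment must then rise at every link. Amplification always pushes in nearly the same direction, but the curvature of her objective can rotate the resulting displacement. This yields four displacements that grow over time and cancel exactly after an initial period. We can repeat them many times while staying close to one trajectory.

\subsection{A result from the literature}

\begin{lemma}[{\citealp{taylor}}, Theorem 4, convex case]\label{lem:interp}
Let $K>0$, and let $(y_k,d_k,f_k)\in\RR^d\times\RR^d\times\RR$ be finitely many triples. There is a convex $K$-smooth function $\Phi$ with $\Phi(y_k)=f_k$ and $\nabla\Phi(y_k)=d_k$ for all $k$ if and only if, for all $k,l$,
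\begin{equation}\label{eq:interp}
f_k-f_l-\inner{d_l}{y_k-y_l}-\frac1{2K}\norm{d_k-d_l}^2\ge0 .
\end{equation}
\end{lemma}

\subsection{Four curves}

Write $e_1=(1,0)$.

\begin{claim}\label{cl:curves}
There are constants $B\ge1$ and $\delta,\omega\in(0,1]$ and smooth curves $c_1,\dots,c_4:[0,\infty)\to\RR^2$ with the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $c_k(0)=e_1$, and $c_k,\dot c_k,\ddot c_k$ have norm at most $B$.
\item For $s\ge2\pi$, we have $\sum_kc_k(s)=0$ and $\norm{c_k(s)}\ge1$.
\item If $\norm{p-\dot c_k(s)}\le\delta$ and $\norm{v-e_1}\le\delta$, then $\omega p=\alpha v-Ac_k(s)$ for some $\alpha\in[0,1]$ and some symmetric matrix $A$ with $0\preceq A\preceq I$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $J(s)=4-2\cos s-\frac12\sin2s\ge\frac32$ and $Y(s)=\sqrt{J(s)-\sin^2s}$. The four smooth loops
\[
s\mapsto\big(\sin(s+\varphi),\ \pm Y(s+\varphi)\big),\qquad\varphi\in\{0,\pi\},
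\]
sum to zero and have squared norm $J(s+\varphi)$. Since $J'(s)=2\sin s\,(1+\sin s)-1$, this squared norm has derivative at most $-1$ wherever the first coordinate is nonpositive.

For each loop, choose a closed interval in $(0,2\pi)$ on which its first coordinate is positive. Let $c_k$ equal $e_1$ before this interval and the loop after it, and join the two by a smooth convex combination on the interval. This gives (a) and (b). The function $\max\{\inner{c_k}{e_1},-\inner{c_k}{\dot c_k}\}$ is positive, continuous and eventually periodic. Hence it is at least $2\mu$, for some $\mu\in(0,1]$ and all $k$.

Set $\delta=\mu/B$ and $\omega=\mu^3/(64B^4)$. Take $p,v$ as in (c) and write $y=c_k(s)$. Then $\norm p\le2B$ and $\norm v\le2$, and either $-\inner yp\ge\mu$ or $\inner yv\ge\mu$. Put $\alpha'=0$ in the first case and $\alpha'=3B^2/\mu$ otherwise. In both cases $w=\alpha'v-p$ satisfies $\inner wy\ge\mu$ and $\norm w\le8B^2/\mu$. So $A=\omega ww^\top/\inner wy$ satisfies $0\preceq A\preceq I$ and $Ay=\omega w$. Take $\alpha=\omega\alpha'$.
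\end{proof}

\subsection{The proof}

Put $\lambda=\delta/(3B)$ and $c=\lambda\omega/18$. The hypothesis $2\le N\le c\kappa$ implies $\kappa\ge3$ and $N\le\lambda\omega(\kappa-1)$. Let $\varrho=T^{-16}$, and take $T$ sufficiently large throughout. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed parameters of the theorem.

\paragraph{Trajectories.}
Let $G_0=G/2$ and choose the origin so that $\theta_1=\frac{\delta G_0}{4m}e_1$. The clients $j\ge2$ are truthful, with
\[
F_j(\theta)=\frac m2\norm\theta^2+\frac{G_0}{N-1}\inner{e_1}\theta .
\]
A trajectory $\bth=(\theta_1,\dots,\theta_{T+1})$ arises exactly when client 1 sends
\begin{equation}\label{eq:msg}
M_t(\bth)=\frac N{\gamma_t}(\theta_t-\theta_{t+1})-(N-1)m\theta_t-G_0e_1 .
\end{equation}
It therefore determines all messages, and also her payment, which we denote by $P(\bth)$.

Define a reference trajectory by $x_1=\theta_1$ and $x_{t+1}=(1-\gamma_tm\frac{N+1}N)x_t$. Its messages~\eqref{eq:msg} are $2mx_t-G_0e_1$. Since $\frac4{\eta+t}\le\gamma_tm\frac{N+1}N\le\frac6{\eta+t}<\frac12$, we have $\norm{x_t}=\Omega(T^{-6})$ and
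\begin{equation}\label{eq:gap}
\norm{x_t-x_l}=\Omega(T^{-7})\qquad\text{for distinct }t,l\le T .
\end{equation}
Put $\Delta_t=\omega\gamma_t(H-m)/N$, and let $t_0$ be the first index with $\Delta_{t_0}\le\lambda$. It does not depend on $T$. Call a trajectory \emph{near} if $\norm{\theta_t-x_t}\le8B\varrho$ for all $t$, and $\theta_t\in\RR e_1$ for $t\le t_0+1$. A near trajectory satisfies
\begin{equation}\label{eq:near}
M_t(\bth)=2mx_t-G_0e_1+O(T\varrho),\qquad\text{and hence}\qquad\norm{-M_t(\bth)/G_0-e_1}\le\delta .
\end{equation}
Along it, the messages of all clients have norm at most $G$.

\paragraph{Displacements.}
For $t_0<t\le T+1$ and $k=1,\dots,4$, let
\[
s_t=\sum_{l=t_0+1}^{t-1}\Delta_l,\qquad w_t=\prod_{l=t}^T(1+\lambda\Delta_l)^{-1},\qquad u^k_t=\varrho\,w_t\,c_k(s_t).
\]
For $t\le t_0$ let $u^k_t=0$. Note that $s_{T+1}=\frac{4\omega(\kappa-1)}N\log T+O(1)$, which exceeds $2\pi$.

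\begin{claim}[One link]\label{cl:link}
Suppose $\bth$ and $\bth'=\bth+u^k$ are both near. Then $\bth$ is the truthful trajectory of an instance in $\mathcal I$, and $P(\bth')-P(\bth)\ge L\varrho/2$.
\end{claim}
\begin{proof}
Write $u=u^k$. We first find, for every $t\le T$, a number $\nu_t\in[0,1)$ and a symmetric matrix $0\preceq A_t\preceq I$ with
\begin{equation}\label{eq:link}
(1-\nu_t)M_t(\bth')=M_t(\bth)+mu_t+(H-m)A_tu_t .
\end{equation}
For $t<t_0$, take $\nu_t=0$ and $A_t=0$. For $t=t_0$, we have $u_t=0$, and $u_{t+1}$ is a positive multiple of $e_1$. By~\eqref{eq:msg} and~\eqref{eq:near}, both messages are negative multiples of $e_1$, and $M_t(\bth')$ is the longer one. So~\eqref{eq:link} holds with $A_t=0$ and some $\nu_t\in(0,1)$.

For $t>t_0$, we have $u_{t+1}-(1-\gamma_tm)u_t=\varrho w_t\Delta_t\,p$, where
\[
p=\frac{c_k(s_{t+1})-c_k(s_t)}{\Delta_t}+\lambda c_k(s_{t+1})+\frac N{\omega(\kappa-1)}c_k(s_t).
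\]
Here $\norm{p-\dot c_k(s_t)}\le B\Delta_t+2\lambda B\le\delta$. By~\eqref{eq:near}, Claim~\ref{cl:curves}(c) applies with $v=-M_t(\bth')/G_0$ and gives $\omega p=\alpha v-A_tc_k(s_t)$. Substituting into~\eqref{eq:msg},
\begin{align*}
M_t(\bth')-M_t(\bth)&=mu_t-(H-m)\varrho w_t\,\omega p\\
&=mu_t+(H-m)A_tu_t+\frac{(H-m)\varrho w_t\alpha}{G_0}M_t(\bth').
\end{align*}
This is~\eqref{eq:link}, with $0\le\nu_t=O(\varrho)$.

Next we construct the objective. For $t\le T$, let $d_t=M_t(\bth)-m\theta_t+G_0e_1$ and
\[
\Phi_t(y)=\frac m2\norm{x_t}^2+\inner{d_t}{y-\theta_t}+\frac{H-m}2\inner{y-\theta_t}{A_t(y-\theta_t)} .
\]
Consider the triples $(y,\nabla\Phi_t(y),\Phi_t(y))$ for $y\in\{\theta_t,\theta'_t\}$ and $t\le T$. We check~\eqref{eq:interp} with $K=H-m$. It holds for two triples with the same $t$, because $\Phi_t$ is convex and $K$-smooth. By~\eqref{eq:near}, each triple with index $t$ is within $O(T\varrho)=O(T^{-15})$ of the bounded triple $(x_t,mx_t,\frac m2\norm{x_t}^2)$. So for distinct indices $t,l$, the left side of~\eqref{eq:interp} equals
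\[
\Big(\frac m2-\frac{m^2}{2(H-m)}\Big)\norm{x_t-x_l}^2+O(T^{-15}).
\]
The first term is $\Omega(T^{-14})$, by $\kappa\ge3$ and~\eqref{eq:gap}, so the expression is positive.

Let $\Phi$ be given by Lemma~\ref{lem:interp}, and put $F_1(\theta)=\Phi(\theta)+\frac m2\norm\theta^2-G_0\inner{e_1}\theta$. This function is $m$-strongly convex and $H$-smooth. By construction and~\eqref{eq:link},
\[
\nabla F_1(\theta_t)=M_t(\bth),\qquad\nabla F_1(\theta'_t)=(1-\nu_t)M_t(\bth').
\]
So truthful reporting produces $\bth$, and amplification by $a_t=1/(1-\nu_t)\ge1$ produces $\bth'$. With the reward $R_1(\theta)=L\inner{u_{T+1}}\theta/\norm{u_{T+1}}$, this deviation raises the reward by $L\varrho\norm{c_k(s_{T+1})}\ge L\varrho$. Incentive compatibility gives $P(\bth')-P(\bth)\ge L\varrho-T^{-17}\ge L\varrho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor\exp(\frac\lambda2(s_{T+1}-2\pi))\rfloor$. Since $2(\kappa-1)\ge\kappa$, we have $n=\Omega(T^{18c\kappa/N})$. The sum $\sum_ku^k_t$ vanishes if $t\le t_0$ or $s_t\ge2\pi$. For the remaining $t$, the inequality $\log(1+y)\ge y/2$ on $[0,1]$ gives
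\[
w_t\le\exp\big(-\tfrac\lambda2(s_{T+1}-s_t)\big)\le1/n .
\]
Thus $\norm{\sum_ku^k_t}\le4B\varrho/n$ for every $t$.

Start from the reference trajectory and add $u^1,u^2,u^3,u^4$ in turn, $n$ times over. At every stage and every $t$, the completed cycles contribute at most $4B\varrho$, and so does the incomplete cycle. Hence all $4n+1$ trajectories are near. By Claim~\ref{cl:link}, the first $4n$ of them are truthful trajectories of instances in $\mathcal I$, and $P$ rises by at least $(4n-1)L\varrho/2$ along them. One of them therefore has
\[
|P|\ge nL\varrho/2=\Omega\big(T^{18c\kappa/N-16}\big)=\Omega\big(T^{2c\kappa/N}\big),
\]
where we used $c\kappa/N\ge1$. For large $T$ this exceeds $T^{c\kappa/N}$.
\end{proof}

\section{Extending the action space}\label{app:ext}

We use the coupling and notation from the proof of part 3 of Theorem~\ref{thm:main}. Relations~\eqref{eq:u} and~\eqref{eq:p} hold for arbitrary messages. They also hold for perturbed FedSGD if both runs use the same $Z_t$. By~\eqref{eq:u},
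\begin{equation}\label{eq:lin}
\Lambda_{t+1}\E_t\norm{u_{t+1}}\le q_t\Lambda_{t+1}\norm{u_t}+\frac{C_t}{\beta_t}\E_t\norm{m^i_t-g'_t}.
\end{equation}
As before, if we show
\begin{equation}\label{eq:goal}
\E_t\big[\Lambda_{t+1}\norm{u_{t+1}}+p_t-p'_t\big]\le\Lambda_t\norm{u_t}+X_t
\end{equation}
for all $t$, then summing shows that the gain is at most $\sum_t\E X_t$.

\begin{proof}[Proof of Claim~\ref{cl:arbitrary}]
The penalty of each other client differs between the two runs by at most $(7+5)H\norm{u_t}$. Since $2\norm x\le\phi_r(x)\le7\norm x$,
\[
p_t-p'_t\le C_t\big(7\norm{g_i(\theta_t)}-2\norm{m^i_t}+12H\norm{u_t}\big).
\]
Also $\norm{m^i_t-g'_t}\le\norm{m^i_t}+\norm{g_i(\theta_t)}+H\norm{u_t}$. Adding~\eqref{eq:lin} gives~\eqref{eq:goal} with $X_t=8C_t\E_t\norm{g_i(\theta_t)}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:directional}]
Condition on the history, and write $g=g'_t$, $r=r'_t$, $\beta=\beta_t$ and $x=g+w+n$. Jensen's inequality, $\inner wg\ge0$ and the Cauchy--Schwarz inequality give
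\[
\E_n\norm x\ge\sqrt{\norm g^2+\norm w^2}\ge\sqrt{1-\beta^{-2}}\,\norm g+\frac{\norm w}\beta\ge\norm g+\frac{\norm w}\beta-\frac{\norm g}{\beta^2}.
\]
Next apply Claim~\ref{cl:huber} to the increment $w+n$. The linear term has nonnegative mean, because $\nabla h_r(g)$ is a nonnegative multiple of $g$. By~\eqref{eq:huber}, $h_r(y)\ge\norm y/\beta-r/\beta^2$. Moreover $\E\norm n\le\E_n\norm{w+n}+\norm w\le2\E_n\norm{w+n}$. The factor $(1-\norm g/(2r))_+$ has mean in $[\frac12,1]$, so
\[
\E[h_r(x)-h_r(g)]\ge\frac{\E\norm n}{4\beta}-\frac r{\beta^2}.
\]
Together, these bounds give $\E[\phi_r(x)-\phi_r(g)]\ge\E\norm{x-g}/\beta-7r/\beta^2$. Insert this into~\eqref{eq:p} and add~\eqref{eq:lin}. Since $r\le r(\theta_t)+H\norm{u_t}$ and $7/\beta^2\le1$, we obtain~\eqref{eq:goal} with $X_t=7C_tr(\theta_t)/\beta_t^2$. With the choice~\eqref{eq:beta}, the gain is at most $7\delta\bar r$.
\end{proof}

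\end{document}
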